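# Cones for which boundedness by scalarization implies quasi boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

In vector variational principles the range of the objective is often assumed to be quasi bounded, that is, contained in the sum of a bounded set and the ordering cone $K$. A weaker assumption is that it be $K$-bounded, that is, every positive continuous functional is bounded below on it. We ask for which convex cones the two assumptions coincide. In a normed space they do exactly when $\operatorname{cl}K$ is the sum of a closed subspace and a finitely generated cone. For a closed generating cone in a Fréchet space they do exactly when $K$ is the inverse image of $\mathbb R^J_+$, with $J$ at most countable, under an operator with cofinal range. Both results rest on a one-sided uniform boundedness theorem. Among the cones with open decomposition in barrelled spaces, it determines those for which pointwise lower bounds on the dual cone are uniform on equicontinuous sets. An example in a nuclear Fréchet space shows that this theorem fails if $K-K$ is only assumed to be dense.

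**Key words.** Quasi bounded set, $K$-bounded set, uniform boundedness, polyhedral cone, extreme ray, open decomposition

**Mathematics subject classification.** 46A40, 46A08, 52A07, 90C48

## 1 Introduction

The lower boundedness hypothesis in Ekeland's principle has several vector counterparts. Bao and Mordukhovich [2] work with quasi bounded sets, while Gutiérrez, Jiménez and Novo [6] use boundedness by scalarization. Tammer and Zălinescu [12] put the two notions side by side and observe that the first implies the second. Their minimal point theorem [12, Th. 4] is stated for quasi bounded ranges, but in locally convex spaces its derivation from [12, Cor. 2] uses only the scalar condition. It is known that the two notions can differ (see [4]). Our question is for which cones they agree.

We answer it for all convex cones in normed spaces (Theorem 4) and for cones with nonempty interior in topological vector spaces (Corollary 2). We also answer it for barrelled locally convex lattices (Corollary 3) and for closed cones with closed linear hull in Fréchet spaces (Theorem 5 and Corollary 6). The common source of these results is Theorem 1, and Theorem 7 marks its limits.

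Throughout, $Y$ is a real separated topological vector space with dual $Y^*$, and $K\subset Y$ is a convex cone containing $0$, with preorder $\le_K$. We put
$$K^+:=\{f\in Y^*\mid f(k)\ge0\ \ \forall k\in K\},\qquad k^\perp:=\{f\in Y^*\mid f(k)=0\}.$$
The space $Y^*$ carries the weak\* topology and is preordered by $K^+$. For $f\in K^+$ and $M\subset K^+$ we write
$$[0,f]:=K^+\cap(f-K^+),\qquad \widehat M:=\bigcup_{f\in M}[0,f].$$

A set $E\subset Y$ is called

- *quasi bounded* if $E\subset B+K$ for some bounded set $B$;
- *topologically $K$-bounded* if for each neighborhood $U$ of $0$ there is $t>0$ with $E\subset tU+K$ (this is Luc's notion [10]);
- *$K$-bounded* if $\inf f(E)>-\infty$ for each $f\in K^+$.

Each property implies the next. We study the two converse statements

**(Q)** every $K$-bounded subset of $Y$ is quasi bounded,

**(U)** every $K$-bounded subset of $Y$ is topologically $K$-bounded.

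Thus (Q) implies (U), and they are equivalent in normed spaces. A topologically $K$-bounded set $E$ satisfies
$$\inf\{f(y)\mid f\in M,\ y\in E\}>-\infty\quad\text{for every equicontinuous } M\subset K^+. \tag{1}$$
In a locally convex space the converse is true as well. Indeed, if $U$ is open and absolutely convex and $y\notin tU+K$, separation gives $f\in K^+$ with $\sup_U|f|=1$ and $f(y)\le-t$. So (U) is a one-sided uniform boundedness principle; for $K=\{0\}$ it is Mackey's theorem.

Call a sequence $(y_n)\subset Y$ *eventually positive* if for each $f\in K^+$ one has $f(y_n)\ge0$ for all large $n$. Under (U), for every equicontinuous $M\subset K^+$,
$$(y_n)\text{ eventually positive},\ (f_n)\subset\mathbb R_+M\ \Longrightarrow\ f_n(y_n)\ge0\text{ for some }n. \tag{2}$$
Otherwise we may take $f_n\in M$, and the $K$-bounded set $\{ny_n/|f_n(y_n)|\mid n\ge1\}$ violates (1).

We shall use the *open decomposition* property

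**(D)** $(U\cap K)-(U\cap K)$ is a neighborhood of $0$ for every neighborhood $U$ of $0$.

It holds when $\operatorname{int}K\ne\emptyset$ and when $K$ is the positive cone of a locally convex lattice. It holds when $Y=K-K$ carries its finest locally convex topology. It also holds when $Y=K-K$ is a Fréchet space and $K$ is closed, by Ursescu's open mapping theorem [13, Sect. 1.3] applied to $K\times K\ni(u,v)\mapsto u-v$.

Assume (D). Then $Y=K-K$ and $K^+$ is pointed. If $|f|\le1$ on $U$ and $g$ is a linear functional with $0\le g\le f$ on $K$, then $|g|\le1$ on $(U\cap K)-(U\cap K)$. Hence such a $g$ is continuous, $\widehat M$ is equicontinuous whenever $M$ is, and $[0,f]$ is compact.

For $k\in K$, call $g\in K^+$ *$k$-faithful* if $h(k)>0$ for all $h\in[0,g]\setminus\{0\}$. Under (D), every $f\in K^+$ has the following three properties. The first two are versions of the Hahn decomposition and of the Riesz–Kantorovich formula.

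**(D1)** For $a\in Y$ one can write $f=f'+f''$ with $f',f''\in K^+$, so that $g(a)\ge0$ for all $g\in[0,f']$ and $g(a)\le0$ for all $g\in[0,f'']$.

**(D2)** For $a_1,\dots,a_n\in Y$ there are $g_1,\dots,g_n\in K^+$ with sum $f$ such that
$$\inf\{f(y)\mid a_i\le_K y\ \ \forall i\}=\sum_{i=1}^n g_i(a_i).$$

**(D3)** For $k\in K$ one can write $f=g+h$ with $g$ $k$-faithful and $h\in K^+\cap k^\perp$.

For (D1), let $f'$ maximize $g\mapsto g(a)$ on $[0,f]$, and compare $f'$ with $f'-g$ and with $f'+g$. For (D3), let $h$ be a maximal element of the compact set $[0,f]\cap k^\perp$.

For (D2), the infimum is a finite sublinear function $s$ of $(a_1,\dots,a_n)\in Y^n$. By the Hahn–Banach theorem it has a linear minorant $(g_1,\dots,g_n)$ which is exact at the given point. Since $s\le0$ on $(-K)^n$, each $g_i$ is nonnegative on $K$. Since $s(y,\dots,y)=f(y)$, we have $\sum g_i=f$. In particular the $g_i$ are continuous.

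## 2 One-sided uniform boundedness in barrelled spaces

The relevant form of polyhedrality is the following.

**(P)** For every $k\in K$ and every equicontinuous $M\subset K^+$ there is a finitely generated convex cone $P\subset K^+$ such that $M\subset P+(K^+\cap k^\perp)$.

An element $e\in K^+\setminus\{0\}$ is *extreme* if $[0,e]=\{te\mid 0\le t\le1\}$. Under (D), condition (P) has two consequences, for all $k$ and $M$ as above.

**(P1)** The extreme elements $e\in\widehat M$ with $e(k)>0$ lie on finitely many rays.

**(P2)** Every $k$-faithful $g$ is a finite sum of extreme elements.

For (P1), apply (P) to $\widehat M$. All summands in a decomposition of $e$ are multiples of $e$, so $e$ is proportional to a generator of $P$.

For (P2), apply (P) to $[0,g]$. Faithfulness gives $[0,g]\subset P$. Hence the face $\mathbb R_+[0,g]$ of $K^+$ is a face of $P$. It is therefore pointed and finitely generated, and so is generated by its extreme rays, which are extreme in $K^+$.

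**Theorem 1** *Assume that $Y$ is a real topological vector space and that the convex cone $K\subset Y$ satisfies (D). Then (U) implies (P). If $Y$ is a barrelled locally convex space, then (U) and (P) are equivalent.*

*Proof.* Assume (U), and fix $k\in K$ and an equicontinuous set $M\subset K^+$.

*Step 1. There are no sequences $(f_n)\subset\mathbb R_+\widehat M$ and $(a_n)\subset Y$ such that, for every $n$, $f_n(k)>0$ and*
$$g(a_n)\le-g(k),\qquad g(a_j)\ge g(k)\quad(j<n)\qquad\forall g\in[0,f_n]. \tag{3}$$

Suppose that they exist. Apply (D2) to $f_n$ and the vectors $-a_1,\dots,-a_{n-1},a_n$. By (3), the infimum is at most $-f_n(k)<0$. So there is $y_n\in Y$ with
$$a_n\le_K y_n,\qquad -a_j\le_K y_n\quad(j<n),\qquad f_n(y_n)<0.$$
Let $f\in K^+$. If $f(a_n)\ge0$ for all $n$, then $f(y_n)\ge0$ for all $n$. If $f(a_j)<0$ for some $j$, then $f(y_n)>0$ for all $n>j$. Thus $(y_n)$ is eventually positive, contradicting (2).

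*Step 2. If $f\in\widehat M$ and $f(k)>0$, then $[0,f]$ contains an extreme element $e$ with $e(k)>0$.*

By (D3) there is a nonzero $k$-faithful $g_0\le f$. Suppose that $[0,g_0]$ contains no extreme element. Given a nonzero $g_{n-1}\in[0,g_0]$, we can then choose $h\in[0,g_{n-1}]$ linearly independent of $g_{n-1}$. Take $a_n\in Y$ with
$$h(a_n)=-2h(k),\qquad g_{n-1}(a_n)=2g_{n-1}(k).$$
Apply (D1) to $h$ and $a_n+k$, and put $f_n:=h''$. Apply it to $g_{n-1}$ and $a_n-k$, and put $g_n:=g_{n-1}'$. Both are nonzero, because $h(a_n+k)<0<g_{n-1}(a_n-k)$. Faithfulness gives $f_n(k)>0$. Since $f_n\le g_{n-1}\le g_j$ for $j<n$, the resulting sequences satisfy (3). This contradicts Step 1.

*Step 3. Assertion (P1) holds.*

Otherwise there is an infinite set $N_0\subset\mathbb R_+\widehat M$ of extreme elements with $e(k)=1$. Given an infinite $N_{n-1}\subset N_0$, choose $a\in Y$ for which $e\mapsto e(a)$ is not constant on $N_{n-1}$. The family $(e(a))_{e\in N_{n-1}}$ has a cluster value $s\in[-\infty,\infty]$. Pick $f_n\in N_{n-1}$ with $f_n(a)\ne s$. Changing the sign of $a$ if necessary, we have $f_n(a)<\sigma<s$ for some real $\sigma$.

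A suitable linear combination $a_n$ of $a$ and $k$ then satisfies $f_n(a_n)=-1$ and $e(a_n)\ge1$ on the infinite set $N_n:=\{e\in N_{n-1}\mid e(a)\ge\sigma\}$. As $f_n$ is extreme, (3) holds, again contradicting Step 1.

*Step 4.* Let $P$ be the convex cone generated by the rays in (P1). For $f\in M$, let $p$ maximize $p(k)$ on the compact set $P\cap[0,f]$. If $(f-p)(k)>0$, Step 2 gives an extreme $e\le f-p$ with $e(k)>0$. Then $e\in P$, and $p+e$ contradicts the choice of $p$. Hence $f-p\in K^+\cap k^\perp$, and (P) holds.

Conversely, let $Y$ be barrelled and assume (P). Suppose that $E$ is $K$-bounded but not topologically $K$-bounded. Then (1) fails, so there are an equicontinuous $M\subset K^+$ and sequences $(f_n)\subset M$, $(y_n)\subset E$ with $f_n(y_n)\to-\infty$.

We claim that *for every finite $S\subset Y$ there are $y\in E$ and an extreme $e\in\widehat M$ with $e|_S=0$ and $e(y)<0$.*

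Take $k\in K$ with $\pm s\le_K k$ for all $s\in S$. By (P), $f_n=p_n+h_n$ with $p_n\in P$ and $h_n\in K^+\cap k^\perp$. The sequence $(p_n)\subset\widehat M$ is bounded in the finitely generated cone $P$, so it lies in a polytope with vertices in $K^+$. Since $E$ is $K$-bounded, $(p_n(y_n))$ is bounded below. Hence $h_n(y_n)<0$ for some $n$.

Now take $k'\in K$ with $\pm y_n\le_K k'$. By (D3) and (P2), $h_n$ is a finite sum of extreme elements plus an element of $K^+$ vanishing at $k'$. The latter vanishes at $y_n$, so one of the extreme summands $e$ has $e(y_n)<0$. Since $e\le h_n\le f_n$, we have $e\in\widehat M$ and $e(k)=0$, whence $e|_S=0$. The claim is proved.

By induction we obtain $w_i\in E$ and extreme $e_i\in\widehat M$ with
$$e_i(w_i)<0,\qquad e_i(w_j)=0\quad(j<i).$$
The $e_i$ lie on distinct rays. By (P1) and $Y=K-K$, each $y\in Y$ is annihilated by all but finitely many of them. Choose $\lambda_i>0$ recursively so that $\sum_{j\le i}\lambda_je_j(w_i)\le-i$.

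The series $g:=\sum_j\lambda_je_j$ converges pointwise on $Y$. As $Y$ is barrelled, $g$ is continuous, and so $g\in K^+$. But $g(w_i)\le-i$ for every $i$, contrary to the $K$-boundedness of $E$. □

**Corollary 2** *Assume that $Y$ is a real topological vector space and $K\ne Y$ is a convex cone with nonempty interior. Then each of (Q) and (U) holds if and only if $\operatorname{cl}K$ is an intersection of finitely many closed half-spaces.*

*Proof.* Fix $k\in\operatorname{int}K$. The set $M:=\{f\in K^+\mid f(k)=1\}$ is equicontinuous and generates $K^+$, and $K^+\cap k^\perp=\{0\}$. Under (U), Theorem 1 shows that $K^+$ is finitely generated. Separation then gives
$$\operatorname{cl}K=\{y\mid\varphi_i(y)\ge0,\ i=1,\dots,r\}$$
with nonzero $\varphi_i\in K^+$.

Conversely, assume this representation and let $E$ be $K$-bounded. Since all $\varphi_i(k)>0$, for large $t$ we have $E+tk\subset\operatorname{int}\operatorname{cl}K=\operatorname{int}K$. So (Q) holds. □

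**Corollary 3** *Assume that $Y$ is a barrelled locally convex vector lattice with positive cone $K$. Then (Q) holds if and only if, for every $k\in K$ and every continuous lattice seminorm $p$, the image of the order interval $[0,k]$ in $Y/\ker p$ is finite dimensional.*

*Proof.* If $U$ is solid and $y\in tU+K$, then $y^-\in tU$. Hence (U) and (Q) are equivalent, and by Theorem 1 both are equivalent to (P).

Put $M_p:=\{f\in K^+\mid |f|\le p\}$. Each equicontinuous subset of $K^+$ lies in some $M_p$, and $M_p$ separates the points of $Y/\ker p$. Under (P), the restrictions of the elements of $M_p$ to $[0,k]$ span a finite dimensional space. This gives the stated condition.

Conversely, the condition says that the ideal generated by the class of $k$ in the normed lattice $Y/\ker p$ is finite dimensional. It is therefore spanned by disjoint atoms $a_1,\dots,a_r$. Their coordinate functionals $\varphi_i$ are positive and continuous, and $\sum\varphi_i(y)a_i\le y$ for $y\ge0$. Viewing them as functionals on $Y$, we get $f-\sum f(a_i)\varphi_i\in K^+\cap k^\perp$ for every $f\in M_p$. So (P) holds. □

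**Remark 1** The condition of Corollary 3 holds for all products $\mathbb R^I$ and all locally convex direct sums $\mathbb R^{(I)}$. In $\mathbb R^{(\mathbb N)}$ the coordinate functionals form an equicontinuous set which lies in no finitely generated cone. So the term $K^+\cap k^\perp$ cannot be removed from (P).

**Remark 2** Barrelledness cannot be dropped from the converse part of Theorem 1. The positive cone of $c_{00}$ with the supremum norm satisfies (D) and (P), but it fails (U) by Theorem 4 below.

## 3 Cones in normed spaces and in Fréchet spaces

In a normed space no decomposition property has to be assumed, because (Q) produces an interior point relative to the closed linear hull.

**Theorem 4** *Assume that $Y$ is a real normed space and $K\subset Y$ is a convex cone. Then (Q) holds if and only if $\operatorname{cl}K$ is the sum of a closed linear subspace and a finitely generated convex cone.*

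*Proof.* A set is quasi bounded exactly when $\operatorname{dist}(\cdot,K)$ is bounded on it, so we may take $K$ closed. Put $Z:=\operatorname{cl}(K-K)$. By the Hahn–Banach theorem, a subset of $Z$ is $K$-bounded in $Z$ if and only if it is so in $Y$.

Assume (Q); then it also holds in $Z$. Suppose that $K$ has empty interior in $Z$, and set $k_0:=0$. Since $K-K$ is dense in $Z$ and $Z\setminus K$ is open and dense in $Z$, we can choose inductively $u_n,v_n\in K$ with
$$\|u_n-v_n\|<1/n,\qquad y_n:=k_{n-1}+u_n-v_n\notin K,\qquad k_n:=k_{n-1}+u_n+v_n.$$
Let $f\in K^+$. If $f(k_n)=0$ for all $n$, then $f(y_n)=0$ for all $n$. If $f(k_j)>0$, then $f(y_n)\ge f(k_j)-\|f\|/n$ for $n>j$. So $(y_n)$ is eventually positive. However, each $y_n$ is strictly separated from $K$ by a functional of norm one, which contradicts (2).

Thus $K$ has nonempty interior in $Z$. By Corollary 2, either $K=Z$ or $K$ is cut out of $Z$ by finitely many continuous linear inequalities. The Minkowski–Weyl theorem, applied modulo their common kernel, gives the asserted form of $K$.

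Conversely, let $K$ have this form. Then either $K=Z$, or $K$ is a polyhedral cone with nonempty interior in $Z$. So (Q) holds in $Z$ by Corollary 2. Let $E\subset Y$ be $K$-bounded. Its image in $Y/Z$ is weakly bounded, hence bounded, and so $E\subset B+Z$ for some bounded $B$. The set $E':=(E-B)\cap Z$ is $K$-bounded, hence quasi bounded, and $E\subset B+E'$. □

In Fréchet spaces infinitely many inequalities are allowed, provided they can be satisfied with arbitrary right-hand sides.

**Theorem 5** *Assume that $Y$ is a real Fréchet space and $K$ is a closed convex cone with $Y=K-K$. Then the following assertions are equivalent:*

(i) *(U) holds;*

(ii) *(Q) holds;*

(iii) *every $K$-bounded set is contained in $y+K$ for some $y\in Y$;*

(iv) *there are an at most countable set $J$ and a continuous linear operator $T=(\varphi_j)_{j\in J}:Y\to\mathbb R^J$ such that $K=T^{-1}(\mathbb R^J_+)$ and $T$ has cofinal range, that is, $T(Y)-\mathbb R^J_+=\mathbb R^J$.*

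*In this case the $\varphi_j$ can be chosen so that they generate the convex cone $K^+$.*

*Proof.* Clearly (iii) ⇒ (ii) ⇒ (i). Assume (iv), and let $E$ be $K$-bounded and nonempty. Choose $y$ with $\varphi_j(y)\ge-\inf\varphi_j(E)$ for all $j$. Then $E\subset-y+K$, which proves (iii).

Assume (i). Condition (D) holds, so Theorem 1 gives (P), (P1) and (P2). Let $(U_n)_{n\ge1}$ be a decreasing base of absolutely convex neighborhoods of $0$, and put
$$M_n:=\{f\in K^+\mid f\le1\text{ on }U_n\cap K\}.$$
These sets are equicontinuous by (D), they cover $K^+$, and $\widehat M_n=M_n$.

Each $M_n$ contains extreme elements from only finitely many rays. Indeed, suppose that $e_1,e_2,\ldots\in M_n$ are extreme and lie on distinct rays. Baire's theorem gives $y$ with $e_i(y)\ne0$ for all $i$. Any $k\in K$ with $\pm y\le_K k$ then contradicts (P1).

Let $P_n$ be the convex cone generated by these finitely many rays. For $f\in M_n$, take a maximal element $p$ of the compact set $P_n\cap[0,f]$. If $p\ne f$, then $(f-p)(k)>0$ for some $k\in K$. By (D3) and (P2), $f-p$ dominates an extreme element. This element belongs to $P_n$, contradicting maximality. Hence $M_n\subset P_n$.

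Choose one element $\varphi_j$, $j\in J\subset\mathbb N$, on each extreme ray of $K^+$. These elements generate $K^+$, and $K=T^{-1}(\mathbb R^J_+)$ because $K$ is closed.

It remains to prove cofinality. Set $U_0:=Y$, and let $n(j)$ be the largest $n\le j$ for which $\varphi_j$ is unbounded on $U_n\cap K$. For fixed $n$, only finitely many $\varphi_j$ are bounded on $U_n\cap K$. So $n(j)\to\infty$ if $J$ is infinite.

Given $c\in\mathbb R^J$, choose $k_j\in U_{n(j)}\cap K$ with $\varphi_j(k_j)\ge2^jc_j$. The family $(k_j)$ is bounded, so $y:=\sum_j2^{-j}k_j$ exists. It satisfies $\varphi_j(y)\ge c_j$ for every $j$. □

**Remark 3** Besides $\mathbb R^{\mathbb N}_+$, assertion (iv) holds for the pointed cone
$$\{(s,x)\in\mathbb R^{\mathbb N}\times\ell^2\mid s_j\ge|x_j|\ \ \forall j\}.$$
If $K$ in Theorem 5 is also normal, then $Y^*=K^+-K^+$, and (Q) forces $Y^*$ to have at most countable dimension. In that case $Y$ is finite dimensional or isomorphic to $\mathbb R^{\mathbb N}$.

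When $K-K$ is a proper closed subspace, exactly one further obstruction appears.

**Corollary 6** *Assume that $Y$ is a real Fréchet space and $K$ is a closed convex cone for which $Z:=K-K$ is closed. Let $q:Y\to Y/Z$ be the quotient map. Then (Q) holds if and only if $K$ satisfies (iv) of Theorem 5 in $Z$ and every bounded subset of $Y/Z$ is contained in $q(B)$ for some bounded $B\subset Y$.*

*Proof.* Sufficiency follows as in the last paragraph of the proof of Theorem 4, using the lifting hypothesis to obtain $B$.

Assume (Q). If $E\subset Z$ and $E\subset B+K$, then $E\subset(B\cap Z)+K$. So (Q) holds in $Z$. Take generators $\varphi_j$ as in Theorem 5 and extend them continuously to $Y$. For a bounded set $D\subset Y/Z$, put
$$E:=\{y\in q^{-1}(D)\mid\varphi_j(y)\ge0\ \ \forall j\}.$$
Cofinality in $Z$ gives $q(E)=D$. Each $f\in K^+$ is a finite nonnegative combination of the $\varphi_j$ plus a functional $g\circ q$ with $g\in(Y/Z)^*$. Hence $E$ is $K$-bounded. By (Q), $E\subset B+K$ with $B$ bounded, and so $D\subset q(B)$. □

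The lifting condition is not automatic, as the Fréchet–Montel space with quotient $\ell^1$ in [9, §31.5] shows.

## 4 A cone without open decomposition

Theorem 4 might suggest that (D) is only a technical assumption. The next result shows that it cannot be replaced by the density of $K-K$, either in Theorem 1 or in Theorem 5.

**Theorem 7** *There exist a nuclear Fréchet space $Y$ and a closed pointed convex cone $K\subset Y$, with $K-K$ dense in $Y$, such that (U) holds while (P) and (Q) both fail.*

*Proof.* Let $(e_j)_{j\ge1}$ be the unit vectors of $\ell^1$, and let $k^0:=(2^{-i})_{i\ge1}$. Choose a dense sequence $(h_j)$ in $\ell^1_+$ with $\alpha_jk^0\le h_j\le\beta_jk^0$ for some $\alpha_j,\beta_j>0$. Put $\lambda_j:=2^j\beta_j$ and $a_j:=\alpha_j/\lambda_j$. Define $L:\ell^1\to\ell^1$ by $Le_j:=h_j/\lambda_j$. Then
$$a_jk^0\le Le_j\le2^{-j}k^0. \tag{4}$$
So $L$ is positive and nuclear, $\|L\|\le1$, and $L(\ell^1_+)$ is dense in $\ell^1_+$.

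Consider
$$Y:=\{(y^n)_{n\ge1}\in(\ell^1)^{\mathbb N}\mid Ly^{n+1}=y^n\ \ \forall n\},\qquad K:=Y\cap(\ell^1_+)^{\mathbb N},$$
with coordinate maps $\pi_n:Y\to\ell^1$. The increasing seminorms $\|\pi_n\,\cdot\,\|$ make $Y$ a nuclear Fréchet space, and $K$ is closed and pointed. By the Mittag-Leffler theorem for complete metric spaces [3, Ch. II, §3.5], $\pi_n(K)$ is dense in $\ell^1_+$. Hence $K^+$ consists of the functionals $u\circ\pi_n$ with $n\ge1$ and $u\in\ell^\infty_+$.

*(P) fails.* Fix $k\in K\setminus\{0\}$. By (4), each $\pi_nk$ dominates a positive multiple of $k^0$. Therefore $K^+\cap k^\perp=\{0\}$; in particular, $K-K$ is dense. The coordinates of $\pi_1$ form an infinite, linearly independent, equicontinuous subset of $K^+$. So (P) fails.

*(U) holds.* We first show that *if $E\subset\ell^1$ is $\ell^1_+$-bounded, then $L(E)\subset-ck^0+\ell^1_+$ for some $c>0$.* By (4), $Ly\ge\theta(y)k^0$, where
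$$\theta(y):=\sum_ja_jy_j^+-\sum_j2^{-j}y_j^-.$$
Suppose that $\theta(w_m)\to-\infty$ for some $(w_m)\subset E$. Then $r_m:=\|w_m^-\|\to\infty$. Put $v_m:=w_m/r_m$.

Each coordinate is bounded below on $E$, so $v_m^-\to0$ coordinatewise. As $\|v_m^-\|=1$, it follows that $\sum_j2^{-j}(v_m)_j^-\to0$. Since $\theta(v_m)<0$ for large $m$ and all $a_j>0$, also $v_m^+\to0$ coordinatewise.

Passing to a subsequence, we find disjoint finite sets $I_m\subset\mathbb N$ with $\sum_{j\notin I_m}|(v_m)_j|\le\frac14$. Let $u\in\ell^\infty_+$ be the indicator function of $\bigcup_m\{j\in I_m\mid (v_m)_j<0\}$. Then $u(v_m)\le-\frac34+\frac14$. Thus $u(w_m)\to-\infty$, a contradiction.

Now let $E\subset Y$ be $K$-bounded. Then $\pi_{n+1}(E)$ is $\ell^1_+$-bounded, and so $\pi_n(E)\subset-c_nk^0+\ell^1_+$ for some $c_n>0$. By the density of $\pi_n(K)$, for each $y\in E$ there is $k'\in K$ with $\|\pi_n(y-k')\|\le c_n+1$. Hence $E$ is topologically $K$-bounded.

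*(Q) fails.* Keep $k\in K\setminus\{0\}$ fixed. The set $J_n:=\{j\mid\|h_j-\pi_nk\|\le1/n\}$ is infinite. For $j\in J_n$, choose $k_{n,j}\in K$ with $\|\pi_{n+1}k_{n,j}-\lambda_je_j\|\le1/n$, and put
$$y_{n,j}:=n(k_{n,j}-k).$$
Since $L(\lambda_je_j)=h_j$, we have $\|\pi_ny_{n,j}\|\le2$. Let $f=u\circ\pi_l\in K^+$. Then $f(y_{n,j})\ge-2\|u\|$ for $n\ge l$, and $f(y_{n,j})\ge-lf(k)$ for $n<l$. So the set of all $y_{n,j}$ is $K$-bounded.

Suppose that $b_{n,j}\le_K y_{n,j}$, with all $b_{n,j}$ in a bounded set $B$. Put $\rho_{n,j}:=n(\pi_{n+1}k_{n,j}-\lambda_je_j)$, so that $\|\rho_{n,j}\|\le1$. Then
$$\pi_{n+1}(b_{n,j}+nk)-\rho_{n,j}\le n\lambda_je_j.$$
The left-hand side has norm at most some $C_n$ independent of $j$, and only its $j$-th coordinate can be positive. It is therefore dominated by $C_ne_j$. Applying $L^n$, we get
$$0\le n\pi_1k\le-\pi_1b_{n,j}+L^n\rho_{n,j}+C_nL^ne_j.$$
By (4), this gives
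$$n\|\pi_1k\|\le\sup_{b\in B}\|\pi_1b\|+1+C_n2^{-j}.$$
Letting $j\to\infty$ in $J_n$ and then $n\to\infty$, we obtain $\pi_1k=0$, a contradiction. □

**Remark 4** We have not characterized (Q) for closed cones in nonnormable Fréchet spaces when $K-K$ is not closed. Theorem 7 shows that in this case (Q) can no longer be reduced to (U).

## 5 Related results in the literature

Durea and Stamate [4] study $K$-bounded sets under the name of dually cone-bounded sets. They obtain the converse implication under a finite generation hypothesis on the cone, and show by example that it fails in general. Theorem 4 gives the exact condition in every normed space.

In particular, a closed pointed cone in a normed space satisfies (Q) only if it is finitely generated. For every other such cone, the $K$-bounded form of [12, Th. 4] supplied by [12, Cor. 2] admits strictly more ranges than the quasi bounded form. This applies to the Lorentz cones in dimension at least three, to the positive semidefinite cones of order at least two, and to all infinite dimensional closed pointed cones. Still weaker boundedness hypotheses are compared in [7] and [11].

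The closest geometric result is due to Banakh and Hetman [1, Th. 1.1]. They prove that a closed convex subset $C$ of a complete linear metric space is polyhedral in its closed linear hull if and only if it hides no infinite set. A set is hidden if it is disjoint from $C$ and every segment joining two of its points meets $C$.

A sequence of distinct points hidden by a cone is eventually positive. Consequently, when $Y$ is a Banach space, the necessity part of Theorem 4 can also be deduced from [1] and (2). This route does not give Theorems 1 and 5, because $\mathbb R^{\mathbb N}_+$ hides an infinite set and nevertheless satisfies (Q). In finite dimensions, characterizations of polyhedrality through the behavior of convex functions go back to Gale, Klee and Rockafellar [5].

The gliding hump arguments in Theorems 1 and 7 follow the classical pattern. In Theorem 7 every nonzero element of $K^+$ is strictly positive on $K\setminus\{0\}$. Closed convex sets in Fréchet spaces with such a lack of supporting functionals go back to Klee [8].

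## References

[1] T. Banakh, I. Hetman, *A "hidden" characterization of polyhedral convex sets*, Studia Math. 206 (2011), 63–74.

[2] T. Q. Bao, B. S. Mordukhovich, *Variational principles for set-valued mappings with applications to multiobjective optimization*, Control Cybernet. 36 (2007), 531–562.

[3] N. Bourbaki, *General Topology, Chapters 1–4*, Springer, Berlin, 1989.

[4] M. Durea, E.-C. Stamate, *Dually cone-boundedness of a set and applications*, arXiv:2601.07517 (2026).

[5] D. Gale, V. Klee, R. T. Rockafellar, *Convex functions on convex polytopes*, Proc. Amer. Math. Soc. 19 (1968), 867–873.

[6] C. Gutiérrez, B. Jiménez, V. Novo, *A set-valued Ekeland's variational principle in vector optimization*, SIAM J. Control Optim. 47 (2008), 883–903.

[7] A. H. Hamel, C. Zălinescu, *Minimal element theorems revisited*, arXiv:1805.12193 (2018).

[8] V. Klee, *On a question of Bishop and Phelps*, Amer. J. Math. 85 (1963), 95–98.

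[9] G. Köthe, *Topological Vector Spaces I*, Springer, Berlin, 1969.

[10] D. T. Luc, *Theory of Vector Optimization*, Springer, Berlin, 1989.

[11] J.-H. Qiu, *Ekeland variational principles with set-valued objective functions and set-valued perturbations*, arXiv:1708.05126 (2017).

[12] C. Tammer, C. Zălinescu, *Vector variational principles for set-valued functions*, Report No. 16 (2009), Institut für Mathematik, Martin-Luther-Universität Halle-Wittenberg.

[13] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, Singapore, 2002.
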